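# Learning With Incremental Instances and Features on a Shared Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a blocky trapezoidal data stream, every round brings a batch of instances and a new group of features. Gu, Qian, and Hou train one kernel classifier per group. They prove a cumulative loss bound that gives regret $U\sqrt T$ over $T$ rounds against comparators of norm $U$. Their proof does not cover the removal of support vectors, of which order $T^2$ may accumulate. With a total budget of $S$ support vectors, the best previously published rate for arbitrary kernels adds $UT^{3/2}/\sqrt S$ to the regret. In this article, we extend their theorem to a multilevel algorithm that divides the budget among the classifiers randomly and very unevenly. For $S\ge 8T\log_2(2T)$ and every $U$, we show that the minimax regret is, up to logarithmic factors,**

$$\min\Big\{T^{3/2},\ U\sqrt T+\frac{U^2T^{3/2}}{S}+\frac{U\min\{T,U^2\}^{3/2}}{\sqrt S}\Big\}.$$

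**For fixed $U$ and any bounded kernel, regret $\tilde O(\sqrt T)$ therefore needs only $O(T\log T)$ support vectors, or $O(\log T)$ per classifier on average. In contrast, we prove that equal budgets for all classifiers require $\tilde\Omega(T^{3/2})$ in total, and that deterministic learners require $\tilde\Omega(T^2)$.**

***Index Terms*— Blocky trapezoidal data streams, budget online learning, kernel methods, minimax regret.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $z_{t,j}$ | Mean signed feature vector of part $j$ on round $t$. |
| $w_{t,j}$, $u_j$ | Classifier and comparator for part $j$. |
| $\boldsymbol\ell_t$, $\tilde{\boldsymbol\ell}_t$ | Loss vectors of the learner and the comparator. |
| $U$ | Bound on $(\sum_j\lVert u_j\rVert^2)^{1/2}$. |
| $S$ | Total budget of support vectors (SVs). |
| $C$ | Step size. |
| $L$, $b$, $K$ | Number of levels, branching factor, and $K=b^{L-1}$. |
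| $P^h_{t,j}$, $Q^h_{t,j}$ | Projections at level $h$. |
| $\chi^h_j$, $a_h$ | Activity indicator and weight at level $h$. |

## I. Introduction

A monitoring network that keeps acquiring sensors produces data that grow in two directions. Readings are delivered in batches, and later batches contain measurements that earlier ones lack. Gu, Qian, and Hou [1] named such data blocky trapezoidal data streams and proposed the algorithm IIF for them. IIF keeps one kernel classifier for each group of features, called a part, and couples the classifiers through the Euclidean norm of their hinge losses. For feature vectors of norm at most one, the main theorem of [1] reads

$$\sum_{t=1}^T\|\boldsymbol\ell_t\|\le\sum_{t=1}^T\|\tilde{\boldsymbol\ell}_t\|+\frac{U^2}{2C}+\frac{TC}{2}.\tag{1}$$

The best step size gives regret $U\sqrt T$.

Memory is the obstacle to using (1). Both the number of classifiers and the size of each grow with time, so order $T^2$ SVs may be stored even when every batch is a single instance. IIF therefore caps each classifier at $B$ SVs. However, the proof of (1) assumes that no SV is ever discarded, and we show that (1) is false in general under the cap. Established budget methods pay $O(UT/\sqrt B)$ [8], [9]. With a total budget $S=BT$, this rate becomes

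$$O\big(U\sqrt T+UT^{3/2}/\sqrt S\big),\tag{2}$$

which recovers (1) only when $S$ is again of order $T^2$.

In this article, we propose multilevel IIF (MIIF). It gives large dictionaries to a few random parts and small dictionaries to most parts. Whatever is learned from a large dictionary is amplified, to compensate for the parts that lack one. The approximation error then has mean zero, and the curvature of the global loss makes its cost quadratic rather than linear.

The contributions are as follows.

1) We prove a cumulative loss bound that accounts for the budget and has (1) as its one-level case (Theorem 1).
2) We replace the budget term $T^{3/2}(U^2/S)^{1/2}$ in (2) by $\tilde O(T^{3/2}U^2/S)$, apart from the cost of the first $4U^2$ rounds. That cost disappears if the root-mean-square loss of the comparator's parts stays above a constant (Theorem 2).
3) We show that every term is necessary up to logarithmic factors. We also show that neither equal budgets nor deterministic learners can attain the new rate (Theorem 3).

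Section II reviews related work, and Section III fixes the setting. Section IV describes MIIF, and Section V contains the proofs. Section VI compares the guarantees, and Section VII concludes.

## II. Related Work

### A. Learning From Dynamic Feature Space

Zhang et al. [3] introduced trapezoidal streams, and Hou et al. [4] studied streams in which old features are replaced by new ones. The blocky model is due to [1]. Its update and the bound (1) adapt the shared-loss multitask framework of Dekel, Long, and Singer [2]. These analyses do not quantify the cost of limiting the number of SVs.

### B. Learning on a Budget

The Forgetron [5] and the randomized budget perceptron [6] remove SVs, while the Projectron [7] projects updates onto the stored ones. All three have mistake bounds. Cavallanti and Cesa-Bianchi [13] gave mistake bounds for several tasks under one memory constraint.

For regret, Zhao et al. [8] obtained $O(UT/\sqrt B)$. Li and Liao showed that $\max\{\sqrt T,T/\sqrt B\}$ is the worst-case order for convex losses [9], and they later gave data-dependent upper and lower bounds with the same factor $1/\sqrt B$ [10]. Those lower bounds concern a single prediction task, so they do not apply to our global loss. Nyström methods [11], [12] achieve better rates when the kernel eigenvalues decay, which we do not assume. Cesa-Bianchi et al. [14] studied how the cost of kernel approximation depends on the loss in batch learning.

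Our construction borrows three ideas: projection onto sampled instances [7], [15], online gradient descent [19], and the randomized telescoping sums of multilevel Monte Carlo [16], [17]. Randomized truncation has also been used to debias Gaussian process computations [18]. To our knowledge, distributing the levels over the classifiers to meet a hard budget is new, as is the resulting regret rate.

## III. Preliminaries

Round $t$ presents $n_t$ instances with labels $y_t^i\in\{-1,+1\}$. Instance $i$ consists of $t$ parts $x^i_{t,1},\dots,x^i_{t,t}$. Each part is mapped into a Hilbert space by a feature map $\phi$ with $\|\phi(x)\|\le1$. If instead $\|\phi(x)\|\le R$, all bounds hold with $RU$ in place of $U$ and $R^2C$ in place of $C$. Put

$$z_{t,j}=\frac1{n_t}\sum_{i=1}^{n_t}y_t^i\,\phi(x^i_{t,j}).$$

The learner chooses $w_{t,1},\dots,w_{t,t}$ before block $t$ arrives. A comparator is a sequence $u_1,\dots,u_T$ with $\sum_j\|u_j\|^2\le U^2$, where $U>0$. For $j\le t$, the losses are those of [1]:

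$$\ell_{t,j}=[1-\langle w_{t,j},z_{t,j}\rangle]_+,\qquad \tilde\ell_{t,j}=[1-\langle u_j,z_{t,j}\rangle]_+ .$$

For $j>t$, all feature vectors and losses are set to zero. As in [1], loss vectors are measured in the Euclidean norm. The stream and the comparator are arbitrary but do not depend on the learner's random choices. The regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\|\boldsymbol\ell_t\|-\sum_{t=1}^T\|\tilde{\boldsymbol\ell}_t\|.$$

A learner has *budget $S$* if each $w_{t,j}$ is a linear combination of $s_{t,j}$ vectors $\phi(x)$, where $\sum_js_{t,j}\le S$ on every round and for every outcome of its random choices. Our lower bounds assume nothing else. Our algorithm, in addition, stores at most $S$ SVs between rounds.

A comparator is *$\nu$-noisy* if $\|\tilde{\boldsymbol\ell}_t\|\ge\nu\sqrt t$ for all $t$. This describes feature groups that are imperfect predictors when used alone. Since $\tilde\ell_{t,j}+\|u_j\|\ge1$ for $j\le t$, every comparator satisfies

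$$\|\tilde{\boldsymbol\ell}_t\|\ge\sqrt t-U\ge\sqrt t/2\qquad\text{whenever }t\ge4U^2.\tag{3}$$

## IV. Our Proposed Approach

A *run* of MIIF starts with empty memory and covers $n$ consecutive rounds, the last of which is round $k$. Thus $n\le k$, and the run involves $k$ parts. The parameters are $C>0$ and integers $b\ge2$ and $L\ge1$. Put $K=b^{L-1}$, and let $a_h=K/b^h$ for the levels $h=0,\dots,L-1$.

### A. Update Strategy

The following random choices are made independently.

1) *Instances.* On round $t$, draw $i_t$ uniformly from $\{1,\dots,n_t\}$ and put $\zeta_{t,j}=y_t^{i_t}\phi(x^{i_t}_{t,j})$. Then $\mathbb E\zeta_{t,j}=z_{t,j}$.
2) *Representatives.* At level $h$, split the rounds of the run into consecutive groups of length $b^h$. Complete the last group with dummy rounds whose feature vectors are zero. A group of level $0$ is represented by its only round. A group of level $h\ge1$ picks one of its $b$ subgroups uniformly and inherits its representative.
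3) *Active parts.* For each $h$, draw a uniform residue $r_h$ modulo $a_h$. The pair $(j,h)$ is *active* if $j\equiv r_h\pmod{a_h}$. Let $\chi^h_j$ be the indicator of this event, so that $\mathbb E\chi^h_j=1/a_h$.

For $1\le h\le L-1$, let $P^h_{t,j}$ be the orthogonal projection onto the span of all $\zeta_{s,j}$ such that $s$ represents a level-$h$ group that ended before round $t$. Put $P^0_{t,j}=I$ and $P^L_{t,j}=0$. The ranges of these projections decrease with $h$. Hence

$$Q^h_{t,j}=P^h_{t,j}-P^{h+1}_{t,j},\qquad h=0,\dots,L-1,$$

are mutually orthogonal projections whose sum is $I$. They are defined for all pairs, active or not, and they do not depend on the residues.

Each pair has a vector $v^h_{t,j}$, initially zero. The classifiers and updates are

$$w_{t,j}=\sum_h\chi^h_j\,a_h\,Q^h_{t,j}v^h_{t,j},\tag{4}$$

$$v^h_{t+1,j}=v^h_{t,j}+Cp_{t,j}\,Q^h_{t,j}\zeta_{t,j}.\tag{5}$$

Here $\mathbf p_t=\boldsymbol\ell_t/\|\boldsymbol\ell_t\|$, with $\mathbf p_t=\mathbf 0$ if $\boldsymbol\ell_t=\mathbf 0$. The coefficient $Cp_{t,j}$ is the step $\tau_{t,j}$ of IIF. For $L=1$, MIIF is IIF with one sampled instance per update and no removal.

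### B. Budget Strategy

Only active pairs are maintained. An active pair $(j,h)$ stores the $j$th part of the sampled instance on each level-$h$ representative round.

The span of these SVs contains the range of $P^{h+1}_{t,j}$. For $h\ge1$, it also contains the range of $P^h_{t,j}$, and for $h=0$ it contains every past $\zeta_{s,j}$. It therefore contains $v^h_{t,j}$ and $Q^h_{t,j}v^h_{t,j}$. If $K\le k$, the total number of SVs is always at most

$$\sum_{h=0}^{L-1}\Big\lceil\frac{k}{a_h}\Big\rceil\Big\lceil\frac n{b^h}\Big\rceil\le\frac{4Lk^2}{K}.\tag{6}$$

For $L=1$, the left-hand side equals $kn$. Each projection requires solving a linear system in a Gram matrix, so MIIF runs in polynomial time using only kernel evaluations.

**Algorithm 1** One run of MIIF

```
1: Input: C > 0, integers b >= 2 and L >= 1.
2: Draw the residues and set all vectors v to zero.
3: for each round t of the run do
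4:     If a group of level L-1 begins, draw all representatives in it.
5:     Predict with the classifiers (4).
6:     Receive the labels, compute p_t, and draw i_t.
7:     for each active pair (j,h) with j <= t do
8:         If t is a level-h representative, store part j of instance i_t.
9:         Apply the update (5).
10:    end for
11: end for
```

## V. Theoretical Analysis

We prove two lemmas and three theorems. The lemmas control the error caused by the small dictionaries. Theorem 1 extends (1), Theorem 2 tunes it to a given budget, and Theorem 3 gives the lower bounds. Until Theorem 2, sums over $t$ range over one run.

**Lemma 1.** *For every part $j$, fixed vector $u$, and level $0\le h\le L-1$,*

$$\sum_t\mathbb E\big\langle u,(I-P^h_{t,j})z_{t,j}\big\rangle^2\le b^h\|u\|^2.$$

*Proof:* The case $h=0$ is trivial. Let $h\ge1$, and let $G$ be a level-$h$ group with representative $s$. Throughout $G$, the projection has a constant value $P$. Let $P'$ be the projection after $\zeta_{s,j}$ is added, and put $r=(I-P)\zeta_{s,j}$. If $r\ne0$, then

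$$\|P'u\|^2-\|Pu\|^2=\frac{\langle u,r\rangle^2}{\|r\|^2}\ge\langle u,r\rangle^2,$$

because $\|r\|\le1$. If $r=0$, the first and last expressions both vanish.

The round $s$ is uniform on $G$, and the choices inside $G$ are independent of $P$. Jensen's inequality over the sampled instance gives

$$\mathbb E\big[\|P'u\|^2-\|Pu\|^2\big]\ge b^{-h}\sum_{t\in G}\mathbb E\langle u,(I-P)z_{t,j}\rangle^2.$$

Summed over the groups, the left-hand side telescopes to at most $\|u\|^2$. ■

If every $v^h_{t,j}$ in (4) were replaced by $u_j$, the margin of part $j$ would differ from that of the comparator by

$$\xi_{t,j}=\sum_h(\chi^h_ja_h-1)\langle u_j,Q^h_{t,j}z_{t,j}\rangle.$$

**Lemma 2.** *We have $\mathbb E\boldsymbol\xi_t=\mathbf 0$ for every $t$, and*

$$\sum_t\mathbb E\|\boldsymbol\xi_t\|^2\le3b(L-1)KU^2.$$

*Proof:* Fix $j$. The variables $\chi^h_ja_h-1$ are independent across $h$ and independent of the projections. They have mean zero and variance $a_h-1$. Hence $\mathbb E\xi_{t,j}=0$ and

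$$\mathbb E\xi_{t,j}^2=\sum_h(a_h-1)\,\mathbb E\langle u_j,Q^h_{t,j}z_{t,j}\rangle^2.$$

The term $h=L-1$ vanishes because $a_{L-1}=1$. For $h\le L-2$, write $Q^h=(I-P^{h+1})-(I-P^h)$. Lemma 1 gives

$$\sum_t\mathbb E\langle u_j,Q^h_{t,j}z_{t,j}\rangle^2\le2(b^{h+1}+b^h)\|u_j\|^2\le3b^{h+1}\|u_j\|^2.$$

Multiply by $a_h-1\le K/b^h$, and sum over $h$ and $j$. ■

The vector $\mathbf p_t$ depends on which parts are active, so $\mathbf p_t\cdot\boldsymbol\xi_t$ need not have mean zero. The next proof replaces $\mathbf p_t$ by a deterministic vector and pays for the replacement with the curvature of the norm.

**Theorem 1.** *For every stream, every comparator, and every $\Lambda>0$ with $\Lambda\ge4C(K-1)$, a run of $n$ rounds satisfies*

$$\mathbb E\sum_t\|\boldsymbol\ell_t\|\le\sum_t\max\{\|\tilde{\boldsymbol\ell}_t\|,\Lambda\}+\frac{LU^2}{2C}+\Big(3-\frac2K\Big)\frac{nC}{2}+\frac{3b(L-1)KU^2}{\Lambda}.\tag{7}$$

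*For $L=1$, letting $\Lambda\to0$ gives the bound (1) in expectation.*

*Proof:* Put $M_t=\max\{\|\tilde{\boldsymbol\ell}_t\|,\Lambda\}$, $\mathbf q_t=\tilde{\boldsymbol\ell}_t/M_t$, and $\Delta_t=\|\mathbf p_t-\mathbf q_t\|^2$. The vector $\mathbf q_t$ is deterministic, and both $\mathbf p_t$ and $\mathbf q_t$ have norm at most one.

The entries of $\mathbf p_t$ are nonnegative and vanish wherever the learner's loss does. Therefore,

$$\|\boldsymbol\ell_t\|=\sum_jp_{t,j}\big(1-\langle w_{t,j},z_{t,j}\rangle\big).$$

By (4) and $\sum_hQ^h_{t,j}=I$,

$$\langle w_{t,j},z_{t,j}\rangle=\langle u_j,z_{t,j}\rangle+\xi_{t,j}-\sum_h\chi^h_ja_h\langle u_j-v^h_{t,j},Q^h_{t,j}z_{t,j}\rangle.$$

It follows that

$$\|\boldsymbol\ell_t\|\le\mathbf p_t\cdot\tilde{\boldsymbol\ell}_t-\mathbf p_t\cdot\boldsymbol\xi_t+D_t,\tag{8}$$

where

$$D_t=\sum_{j,h}\chi^h_ja_h\,p_{t,j}\langle u_j-v^h_{t,j},Q^h_{t,j}z_{t,j}\rangle.$$

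We bound the three terms of (8) in turn. First,

$$\mathbf p_t\cdot\tilde{\boldsymbol\ell}_t=\frac{M_t}{2}\big(\|\mathbf p_t\|^2+\|\mathbf q_t\|^2-\Delta_t\big)\le M_t-\frac\Lambda2\Delta_t.\tag{9}$$

Second, $\mathbb E[\mathbf q_t\cdot\boldsymbol\xi_t]=0$ by Lemma 2. Young's inequality then gives

$$\mathbb E[-\mathbf p_t\cdot\boldsymbol\xi_t]=\mathbb E[(\mathbf q_t-\mathbf p_t)\cdot\boldsymbol\xi_t]\le\frac\Lambda4\mathbb E\Delta_t+\frac{\mathbb E\|\boldsymbol\xi_t\|^2}{\Lambda}.\tag{10}$$

Third, $i_t$ is independent of all the random quantities in $D_t$. Replacing $z_{t,j}$ by $\zeta_{t,j}$ therefore leaves $\mathbb ED_t$ unchanged. Expanding $\|u_j-v^h_{t+1,j}\|^2$ by (5) and telescoping shows that, for every outcome,

$$\sum_tp_{t,j}\langle u_j-v^h_{t,j},Q^h_{t,j}\zeta_{t,j}\rangle\le\frac{\|u_j\|^2}{2C}+\frac C2\sum_tp_{t,j}^2\|Q^h_{t,j}\zeta_{t,j}\|^2.$$

Multiply by $\chi^h_ja_h$, sum over $j$ and $h$, and take expectations. Since $\sum_h\|Q^h_{t,j}\zeta_{t,j}\|^2\le1$, we obtain

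$$\sum_t\mathbb ED_t\le\frac{LU^2}{2C}+\frac C2\sum_t\mathbb E\sum_jp_{t,j}^2(1+H_{t,j}),$$

where

$$H_{t,j}=\sum_h\chi^h_j(a_h-1)\|Q^h_{t,j}\zeta_{t,j}\|^2.$$

We always have $0\le H_{t,j}\le K-1$. Independence of the residues also gives $\mathbb EH_{t,j}\le1-1/K$. Using $p_{t,j}^2\le2q_{t,j}^2+2(p_{t,j}-q_{t,j})^2$ in the terms that contain $H_{t,j}$,

$$\mathbb E\sum_jp_{t,j}^2(1+H_{t,j})\le3-\frac2K+2(K-1)\,\mathbb E\Delta_t.$$

Since $C(K-1)\le\Lambda/4$, it follows that

$$\sum_t\mathbb ED_t\le\frac{LU^2}{2C}+\Big(3-\frac2K\Big)\frac{nC}2+\frac\Lambda4\sum_t\mathbb E\Delta_t.\tag{11}$$

Substitute (9)–(11) into (8). The terms in $\Delta_t$ cancel, and Lemma 2 gives (7). ■

We now choose the parameters for a given budget. Below, $\lambda=\log_2(2T)$, and the constants in Theorems 2 and 3 are absolute.

**Theorem 2.** *Let $T$, $U$, and $S\ge8\lambda T$ be given.*

*(i) A sequence of MIIF runs has budget $S$ and satisfies, for every stream and comparator,*

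$$\mathrm{Reg}=O\Big(U\sqrt{\lambda T}+\frac{\lambda^2U^2T^{3/2}}{S}+\frac{U\min\{T,U^2\}^{3/2}}{\sqrt S}\Big).$$

*(ii) Given also $\nu>0$, a sequence of MIIF runs has budget $S$ and satisfies, for every stream and $\nu$-noisy comparator,*

$$\mathrm{Reg}=O\Big(U\sqrt{\lambda T}+\frac{\lambda^2U^2T^{3/2}}{\nu S}\Big).$$

*Proof:* We begin with (ii). For each positive $k\in\{T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots\}$, use one run on the rounds $\lfloor k/2\rfloor<t\le k$. On these rounds, $\|\tilde{\boldsymbol\ell}_t\|\ge\Lambda:=\nu\sqrt{k/2}$.

Take $b=2$, and let $K$ be the least power of two that is at least $\max\{1,4\lambda k^2/S\}$. Since $4\lambda k^2/S\le k/2$, we have $K\le k$ and $L\le\lambda$. The budget is respected by (6). Moreover, either $K=L=1$ or $K\le8\lambda k^2/S$.

Choose

$$C=\min\Big\{U\sqrt{L/k},\ \frac{\Lambda}{4(K-1)}\Big\},$$

omitting the second entry if $K=1$. By (7), the regret of the run is at most

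$$2U\sqrt{Lk}+\frac{\big(2L(K-1)+6(L-1)K\big)U^2}{\Lambda}\le2U\sqrt{\lambda k}+\frac{64\sqrt2\,\lambda^2U^2k^{3/2}}{\nu S}.$$

Summing the geometric series over $k$ proves (ii).

For (i), put $T_0=\min\{T,\lfloor4U^2\rfloor\}$. By (3), the preceding argument applies with $\nu=1/2$ when the runs are restricted to $t>T_0$.

If $T_0\ge1$, put $m=\min\{T_0,\lfloor S/T_0\rfloor\}$. Cover the first $T_0$ rounds by at most $2T_0/m$ runs of length at most $m$, each with $L=1$ and $C=U/\sqrt m$. Each run stores at most $T_0m\le S$ SVs and has regret at most $U\sqrt m$ by Theorem 1. Their total regret is at most

$$\frac{2UT_0}{\sqrt m}\le2U\sqrt{T_0}+\frac{2\sqrt2\,UT_0^{3/2}}{\sqrt S}.$$

This proves (i). ■

*Remark 1:* Slightly more memory removes the logarithms. Fix $U$ and $L\ge2$, and predict zero on the first $\max\{4U^2,2^L\}$ rounds. In each later run, take $b=\lfloor k^{1/L}\rfloor$, $\Lambda=\sqrt{k/8}$, and $C=\Lambda/(4k)$. Then $bK\le k$, so (6) and (7) give regret $O(\sqrt T)$ with $O(T^{1+1/L})$ SVs. These constants depend on $U$ and $L$.

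**Theorem 3.** *There is a constant $c>0$ such that the following holds for all $T\ge2$, $S\ge T$, and $U>0$. For every learner with budget $S$, even one that knows the kernel, each applicable bound below holds for some kernel, stream, and comparator.*

*(i) In general,*

$$\mathrm{Reg}\ge c\min\Big\{T^{3/2},\ U\sqrt T+\frac{U^2T^{3/2}}S+\frac{U\min\{T,U^2\}^{3/2}}{\sqrt S}\Big\}.$$

*(ii) If $S=BT$ for an integer $B$ and every classifier has at most $B$ SVs, then*

$$\mathrm{Reg}\ge c\,T^{3/2}\min\{1,U^2/S\}^{2/3}.$$

*(iii) If the learner is deterministic, then*

$$\mathrm{Reg}\ge c\,T^{3/2}\min\{1,U^2/S\}^{1/2}.$$

*Except for the last summand in (i), these bounds hold with $1/2$-noisy comparators.*

*Proof:* All constructions have $n_t=1$ and a finite input set, which we identify with its feature vectors. The input set includes the zero vector. Vectors denoted by $e$ with distinct subscripts are orthonormal. For a random stream it suffices to bound the average regret, since some realization then has at least that regret.

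We use $\|\boldsymbol\ell_t\|\ge t^{-1/2}\sum_j\ell_{t,j}$ throughout. From $\sum_{t\le n}\sqrt t\ge\frac23n^{3/2}$ and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, we also have

$$\sum_{t=1}^n\Big(\sqrt t-\frac{S}{N\sqrt t}\Big)\ge\frac{n^{3/2}}3\qquad\text{if }N\ge\frac{6S}n.\tag{12}$$

For (i), it suffices to treat each summand separately, truncated at $T^{3/2}$.

*First summand.* This is the standard random-label argument. On round $t$, give every part the input $e_t$, with an independent uniform label $y_t$. The learner's margins have mean zero, so $\mathbb E\|\boldsymbol\ell_t\|\ge\sqrt t$. Let $\gamma=\min\{1/2,U/T\}$ and $u_j=\gamma\sum_ty_te_t$. This comparator has norm $\gamma T\le U$ and loss $(1-\gamma)\sqrt t$ on round $t$. The regret is at least $\frac23\gamma T^{3/2}$.

*Second summand.* Decreasing $U$ if necessary, assume $U^2\le S$. Then $S\ge U\sqrt T$, and this construction uses only these two inequalities. Put

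$$\gamma=\frac{U^2}{7S},\qquad N=\Big\lceil\frac{6S}{\gamma T}\Big\rceil\le\frac{7S}{\gamma T}.$$

All labels are $+1$, and all inputs are independent and uniform on $\{e_1,\dots,e_N\}$. The comparator $u_j=\gamma\sum_ie_i$ has squared norm $\gamma^2NT\le U^2$ and loss $(1-\gamma)\sqrt t$.

A classifier has loss one on every input outside its SVs. Hence $\mathbb E\|\boldsymbol\ell_t\|\ge\sqrt t-S/(N\sqrt t)$, and

$$\mathrm{Reg}\ge\frac23\gamma T^{3/2}-\frac{2S\sqrt T}{N}\ge\frac{U^2T^{3/2}}{21S}.$$

*Third summand.* If $U<4$, this summand is at most $64$ times the first. If $U^2>S$, the second already exceeds $T^{3/2}$. So assume $16\le U^2\le S$, and put

$$n=\min\{T,\lfloor U^2/8\rfloor\},\qquad N=\Big\lceil\frac{6S}n\Big\rceil\le\frac{7S}n,\qquad\delta=\frac{U}{11\sqrt S}.$$

On the first $n$ rounds, inputs are independent and uniform on the $2N$ vectors

$$\phi_{i,\sigma}=\tfrac12\big((1-\delta\sigma)e_0+e_{i,\sigma}\big),\qquad 1\le i\le N,\quad\sigma=\pm1,$$

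all of norm at most one. Independently, the label of each round is $+1$ with probability $3/4$. All later inputs are zero and contribute no regret.

For $j\le n$, take $u_j=2e_0+2\delta\sum_{i,\sigma}\sigma e_{i,\sigma}$, and take $u_j=0$ otherwise. The squared norm is $4n+8nN\delta^2\le U^2$. For $j\le n$, we have $\langle u_j,\phi_{i,\sigma}\rangle=1$, so the comparator's expected loss on round $t\le n$ is $\sqrt t/2$.

A score $f$ has expected hinge loss

$$\tfrac34[1-f]_++\tfrac14[1+f]_+\ge\tfrac12+\tfrac14|f-1|.$$

Condition on the classifiers of round $t$. For at least $N-s_{t,j}$ indices $i$, neither $\phi_{i,+}$ nor $\phi_{i,-}$ is an SV of $w_{t,j}$. The scores of these two inputs are then $f_\pm=\alpha(1\mp\delta)$, where $\alpha=\langle w_{t,j},e_0\rangle/2$. The identity

$$(1+\delta)(1-f_+)+(1-\delta)(f_--1)=2\delta$$

implies $|f_+-1|+|f_--1|\ge\delta$. Thus the conditional mean of $\ell_{t,j}$ is at least $\frac12+\frac\delta8(1-s_{t,j}/N)$. By (12), the regret is at least $\delta n^{3/2}/24$. Since $n\ge\min\{T,U^2\}/16$, this completes (i).

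*Equal budgets.* Let $N=2B$ and $\varepsilon=\min\{1/4,(U^2/(32S))^{1/3}\}$. Choose $\phi_1,\dots,\phi_N$ with the positive definite Gram matrix

$$I-(1-\varepsilon)\mathbf 1\mathbf 1^\top/N.$$

Round $1$ has input zero. Later inputs are independent and uniform on these $N$ vectors, and all labels are $+1$. The comparator $u_j=4\varepsilon\sum_i\phi_i$ has margin $4\varepsilon^2$ on each $\phi_i$, and its squared norm is $32S\varepsilon^3\le U^2$.

Fix $t\ge2$ and condition on the classifiers. Write $w_{t,j}=\sum_{i\in J_j}\alpha_{j,i}\phi_i$ with $|J_j|=B$, adding zero coefficients if needed. Put $\bar\alpha_j=\sum_i\alpha_{j,i}/N$. The margin on $\phi_i$ is $\alpha_{j,i}-(1-\varepsilon)\bar\alpha_j$, where $\alpha_{j,i}=0$ outside $J_j$.

Let $m_j$ be the realized margin of part $j$. Let $\sigma_j=1$ if the index of its input lies in $J_j$, and $\sigma_j=-1$ otherwise. These signs are independent and uniform, and

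$$\mathbb E[m_j\mid\sigma_1,\dots,\sigma_t]=\bar\alpha_j(\varepsilon+\sigma_j).$$

Consider two parts, say $1$ and $2$. Put $\beta=1-4\varepsilon^2$ and $g=\varepsilon(1+\beta)$, so that $0\le g\le\beta$ and $\beta^2+g^2\le1$. For $j=1,2$, define $\mu_j=1$ if $\sigma_1=\sigma_2$, and $\mu_j=\beta-\sigma_jg$ otherwise. Then

$$\mu_j\ge0,\qquad\mu_1^2+\mu_2^2\le2,\qquad\mathbb E\mu_j=\frac{1+\beta}2,\qquad\mathbb E[\mu_j\sigma_j]=-\frac g2.$$

In particular, $\mathbb E[\mu_jm_j]=0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{\frac{\ell_{t,1}^2+\ell_{t,2}^2}2}\ge\frac12\sum_{j=1}^2\mathbb E[\mu_j(1-m_j)]=1-2\varepsilon^2.$$

Now $\|\boldsymbol\ell_t\|^2/t$ is the average of $(\ell_{t,j}^2+\ell_{t,j'}^2)/2$ over all pairs $j\ne j'$. Concavity of the square root gives $\mathbb E\|\boldsymbol\ell_t\|\ge(1-2\varepsilon^2)\sqrt t$. The regret is therefore at least $2\varepsilon^2\sum_{t=2}^T\sqrt t\ge\frac23\varepsilon^2T^{3/2}$, which proves (ii).

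*Deterministic learners.* We adapt the orthogonal-vector argument of [5]. Let $N=\lceil6S/T\rceil\le7S/T$ and $\gamma=\min\{1/2,U/\sqrt{7S}\}$, and let all labels be $+1$. Give each part a vector among $e_1,\dots,e_N$ that is not one of its SVs. If there is none, give it zero. At most $S/N$ parts receive zero. Because the learner is deterministic, this stream can be computed in advance.

The learner's loss on round $t$ is $\sqrt t$. The comparator $u_j=\gamma\sum_ie_i$ has norm at most $U$ and loss at most

$$\sqrt{t-\gamma(t-S/N)}\le\sqrt t-\frac\gamma2\Big(\sqrt t-\frac S{N\sqrt t}\Big).$$

By (12), the regret is at least $\gamma T^{3/2}/6$, which proves (iii).

Finally, in every construction except that for the third summand, the comparator's margins are at most $1/2$. Those comparators are therefore $1/2$-noisy. ■

## VI. Comparisons With the State of the Art

The zero classifier has regret at most $T^{3/2}$. Together with Theorems 2(i) and 3(i), this establishes the minimax rate stated in the abstract within a factor $O(\log^2T)$.

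Table I compares the guarantees. Its middle column gives the budget-dependent term against $1/2$-noisy comparators, for $U^2\le S$ and $S\ge8\lambda T$. Its last column concerns all comparators of a fixed norm. The final entry follows from the second construction in Theorem 3, which is valid whenever $S\ge\max\{U^2,U\sqrt T\}$.

**TABLE I.** Cost of a total budget $S$ for arbitrary bounded kernels

| Learner | Budget term in the regret | SVs for regret $\tilde O(\sqrt T)$ |
|---|---|---|
| IIF as analyzed in [1], with $n_t=1$ | Not covered | $O(T^2)$ |
| Rate of [8], [9] with $B=S/T$ | $O(T^{3/2}(U^2/S)^{1/2})$ | $O(T^2)$ |
| Any deterministic learner | $\Omega(T^{3/2}(U^2/S)^{1/2})$ | $\tilde\Omega(T^2)$ |
| Any learner with equal budgets | $\Omega(T^{3/2}(U^2/S)^{2/3})$ | $\tilde\Omega(T^{3/2})$ |
| **MIIF** | $\tilde O(T^{3/2}\,U^2/S)$ | $O(T\log T)$ |
| Any learner | $\Omega(T^{3/2}\,U^2/S)$ | $\tilde\Omega(T)$ |

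The fourth row applies to every rule that compresses each classifier to $B$ SVs, including the rule in [1]. For fixed $B$ and $U=1$, it forces regret $\Omega(T^{5/6})$. Hence (1) with $C=1/\sqrt T$ cannot hold for IIF when its budget step is active.

The gain is not confined to small comparators. For $1\le U\le\sqrt T$, the budget needed for regret $\tilde O(U\sqrt T)$ is $\tilde\Theta(\max\{UT,U^6/T\})$. If every part has a comparator of constant norm, then $U^2=\Theta(T)$. When that comparator is $\nu$-noisy for a constant $\nu$, Theorem 2(ii) reduces the sufficient budget from order $T^2$ to $\tilde O(T^{3/2})$.

## VII. Conclusion

We extended the cumulative loss bound of IIF to learners with a hard total budget and determined the minimax regret up to logarithmic factors. Sharing the budget randomly and unevenly improves polynomially on the known rate, and also on every method that gives the classifiers equal budgets.

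The guarantees concern the Euclidean global loss and hold in expectation on streams fixed in advance. As with (1), tuning uses $T$ and $U$. We claim no improvement in running time and report no experiments. Closing the logarithmic gaps, computing the projections faster, and treating features that vanish remain open.
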